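# Zeroth-order Stochastic Bilevel Optimization: The Lower-level Dimension Costs $\epsilon^{-1-2/p}$ under Smoothness of Order $p$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many sample function values are needed to find an $\epsilon$-stationary point of a nonconvex–strongly convex stochastic bilevel problem with $d_1$ upper-level and $d_2$ lower-level variables. The best known bound, $\mathcal O((d_1+d_2)\epsilon^{-3})$, is attained by VRZSBO, whose authors ask whether its dependence on $d_2$ is necessary. We show that under smoothness of order $p$ the complexity is

$$d_1\epsilon^{-3}+d_2\,\epsilon^{-1-2/p}.$$

The lower bound holds for every $p\ge1$ and every randomized algorithm once $d_1\gtrsim\log(d_2/\epsilon)$. For $p=1,2$, a single-loop method attains it up to a constant. For $p\ge3$, a second method attains it up to logarithms when $d_1\le\epsilon^{-1/p^2}$. Thus the VRZSBO rate is optimal under its own assumptions ($p=1$), but one more derivative removes $d_2$ from the $\epsilon^{-3}$ term. If a gradient is charged as $d_1+d_2$ values, zeroth-order methods are then provably faster than all first-order methods, by a factor of up to $1/\epsilon$.

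## 1 Introduction

Consider the stochastic bilevel problem

$$\min_{x\in\mathbb R^{d_1}}\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y),$$

where $f=\mathbb E f(\cdot;\xi)$, $g=\mathbb E g(\cdot;\xi)$, and $g$ is strongly convex in $y$. Its hypergradient is (Ghadimi and Wang, 2018)

$$\nabla\Phi(x)=\nabla_xf-\nabla^2_{xy}g\,z^*(x),\qquad z^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf,\tag{1}$$

with derivatives taken at $(x,y^*(x))$. A zeroth-order algorithm sees only values of the sample functions. In hyperparameter tuning $y$ holds the model weights, so $d_2$ is typically much larger than $d_1$.

Our starting point is the paper [VRZSBO], which obtains $\mathcal O((d_1+d_2)\epsilon^{-3})$ queries from coordinate differences and variance reduction. Its Section 4.2 leaves the following questions open, in our words:

> Is this rate optimal? Can the exponent of $d_2$ be lowered? Can function values beat gradients when a gradient costs $d_1+d_2$ values?

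We answer all three. The rate is optimal for the class considered there. The exponent of $d_2$ is one at every finite order of smoothness. However, the power of $1/\epsilon$ that multiplies $d_2$ falls as smoothness grows, and this yields the speedup over gradients.

### 1.1 KEY PROBLEM: HOW ACCURATELY MUST THE LOWER LEVEL BE SOLVED?

The usual analysis bounds the hypergradient error by $\|y-y^*\|+\|z-z^*\|$, and so tracks both vectors to accuracy $\epsilon$. This ignores the direction of the error.

An estimate built from $N$ random directional derivatives has error about $\sqrt{d_2/N}$ in norm, but only $1/\sqrt N$ along any fixed direction. To first order, the hypergradient sees just $d_1$ directions. If the Taylor terms of degree below $p$ can be controlled in the same way, the error becomes $\sqrt{d_1/N}+(d_2/N)^{p/2}$. This suggests spending $N=d_1\epsilon^{-2}+d_2\epsilon^{-2/p}$ queries per unit length of a trajectory of length $1/\epsilon$.

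The main obstacle is that variance reduction reuses old estimates. The iterates, and therefore the $d_1$ relevant directions, depend on the error itself.

### 1.2 RELATED WORK

**Bilevel methods.** Table 1 lists the zeroth-order bounds. All earlier entries multiply $d_2$ by the leading power of $1/\epsilon$. Order $p=2$ is the smoothness used by Dagréou et al. (2022, 2024). Chen et al. (2025) and Wu et al. (2026) study a different effect of higher smoothness, on dimension-free counts of stochastic gradients.

**Lower bounds.** For single-level problems, Xia and Yuan (2026) prove $\Omega(d\epsilon^{-4})$ when samples need not be smooth, and $\Omega(d\epsilon^{-2})$ without noise. Our construction uses the gated chains of Carmon et al. (2020) and Arjevani et al. (2023), and a valley running against a background slope as in Vavasis (1993). Our instance for the $d_1$ term hides a weak direction in noise through a radial map, as Peng, Tang and Jia (2026) do for finite sums.

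**Borrowed tools.** The error $N^{-1/2}+(d/N)^{p/2}$, and its proof of optimality by hidden bumps, are classical in the estimation of smooth functionals of a Gaussian mean (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). Koltchinskii and Li (2023) remove bias by inserting independent estimates into a Taylor expansion. We also use the auxiliary variable $z$ of Arbel and Mairal (2022) and Dagréou et al. (2022), the recursive estimators of Nguyen et al. (2017) and Fang et al. (2018), and the center-of-gravity method of Levin and Newman (1965).

Our contributions are as follows.

- A single-loop method with $\mathcal O(d_1\epsilon^{-3}+d_2\epsilon^{-2})$ queries for $p=2$, in all dimensions (Theorem 1).
- A bias-corrected method for every $p\ge3$ (Theorem 2). Both methods need the extra smoothness only for the expected functions.
- A matching lower bound, with exact values and unlimited reuse of samples (Theorem 3).

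Table 1: Function values needed for $\|\nabla\Phi\|\le\epsilon$, with $d=d_1+d_2$.

| Result | Order | Queries |
|---|---|---|
| Aghasi and Ghadimi (2024) | $1$ | $\tilde{\mathcal O}(d^4\epsilon^{-6})$ |
| Aghasi et al. (2025); Rando and Vaiter (2026) | $1$ | $\mathcal O(d\epsilon^{-4})$ |
| [VRZSBO] | $1$ | $\mathcal O(d\epsilon^{-3})$ |
| **Theorem 1** | $2$ | $\mathcal O(d_1\epsilon^{-3}+d_2\epsilon^{-2})$ |
| **Theorem 2**, $d_1\le\epsilon^{-1/p^2}$ | $p\ge3$ | $\tilde{\mathcal O}(d_1\epsilon^{-3}+d_2\epsilon^{-1-2/p})$ |
| **Theorem 3**, $d_1\gtrsim\log(d_2/\epsilon)$ | $p\ge1$ | $\Omega(d_1\epsilon^{-3}+d_2\epsilon^{-1-2/p})$ |

## 2 PRELIMINARIES

**Notation.** Norms are Euclidean or operator norms. Fix an integer $p\ge1$ and parameters $L>\mu>0$ and $\sigma,\Delta,R_0>0$. Constants, including $C$ and those in $\mathcal O$ and $\Omega$, depend only on these parameters. Throughout, $\epsilon$ is below a small constant.

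**Assumption 1** (Basic assumptions). For every $\xi$, the function $g(x,\cdot;\xi)$ is $\mu$-strongly convex, the maps $\nabla f(\cdot;\xi)$, $\nabla g(\cdot;\xi)$, $\nabla^2g(\cdot;\xi)$ are $L$-Lipschitz, and $\|\nabla_yf(\cdot;\xi)\|\le L$. Also $\Phi(0)-\inf\Phi\le\Delta$ and $\|y^*(0)\|\le R_0$.

**Assumption 2** (Stochastic case). The sample versions of $\nabla f$, $\nabla_yg$, $\nabla_{xy}^2g$ and $\nabla^2_{yy}g$ are unbiased and have variance at most $\sigma^2$.

**Assumption 3** (Order $p$). For $1\le j\le p$, the derivatives $\nabla^jf$ and $\nabla^{j+1}g$ of the expected functions are $L$-Lipschitz.

**Remark 1.** For $p=1$, Assumption 3 adds nothing, and this is the class of [VRZSBO].

**Definition 1** (Query complexity). Let $\xi_1,\xi_2,\dots$ be hidden i.i.d. samples. A query $(i,x,y)$ returns $f(x,y;\xi_i)$ and $g(x,y;\xi_i)$ exactly. Let $\mathcal Q_p(\epsilon)$ be the least budget with which some adaptive randomized algorithm returns, on every instance, a point satisfying $\|\nabla\Phi\|\le\epsilon$ with probability at least $2/3$.

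## 3 THE PROPOSED ALGORITHMS

### 3.1 GENERAL FRAMEWORK

We make the hypergradient one block of a fixed point. Let $\Pi$ project onto the ball of radius $R=L/\mu+1$. For a small constant $\omega$, write $v=(y,\omega z,\omega^2h)\in\mathbb R^D$, where $D=2d_2+d_1$. Put $Pv=h$ and $c=(x,v)$. With all derivatives evaluated at $(x,y;\xi)$, define

$$T(c;\xi)=\Big(y-\tfrac1L\nabla_yg,\ \ \omega\big[\Pi z-\tfrac1L(\nabla^2_{yy}g\,\Pi z-\nabla_yf)\big],\ \ \omega^2\big[\nabla_xf-\nabla^2_{xy}g\,\Pi z\big]\Big).$$

The *residual* is $F(c;\xi)=v-T(c;\xi)$. Omitting $\xi$ denotes the expectation.

**Lemma 1.** *Under Assumptions 1–3, $\omega$ can be chosen so that the following hold.*

*(a) Each $F(\cdot;\xi)$ is $L_F$-Lipschitz for a constant $L_F$, and $F(c;\xi)$ has variance at most $C$. The map $T(x,\cdot)$ is a $q$-contraction, where $q=1-\mu/(2L)$.*

*(b) Its fixed point satisfies $Pv^*(x)=\nabla\Phi(x)$, $\|v^*(0)\|\le C$, and $\|v-v^*(x)\|\le C\|F(x,v)\|$ for all $v$.*

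*(c) The derivatives of orders $0,\dots,p-1$ of $v^*$ and $\nabla\Phi$ are $C$-Lipschitz. So are those of $F$ on $\{\|z\|<R\}$, which contains every $(x,v)$ with $\|v-v^*(x)\|<\omega$.*

*(d) For any $u$, the number $\langle u,F(c;\xi)\rangle$ can be computed to any prescribed accuracy with $\mathcal O(1)$ queries.*

The proof is in Appendix A. Below, $\eta$ is a small constant multiple of $\epsilon$. Using (d), we compute every vector estimate to within $\eta^2$ of its value with exact inner products.

### 3.2 ALGORITHM DESIGN FOR $p\le2$

A *sketch* is a matrix $S=\frac1k\sum_{l=1}^ku_lu_l^\top$ with independent $u_l\sim\mathcal N(0,I_D)$. Applying it to a sample residual takes $\mathcal O(k)$ queries. For any vector $G$,

$$\mathbb E\,SG=G,\qquad\mathbb E\|SG\|^2=\big(1+\tfrac{D+1}k\big)\|G\|^2.\tag{2}$$

---

**Algorithm 1** Sketched variance-reduced bilevel method

**Input:** an integer $m$, $\eta=1/m$, and $k=\lceil K(d_1+D\eta^{2-2/p})\rceil$ with $K$ a large constant. Set $c_0=(x_0,v_0)=0$.

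**for** $t=0,\dots,m^2-1$, using fresh independent samples $\xi_i$ and sketches $S_i$, **do**

$$r_t=\begin{cases}m^{-2}\sum_{i=1}^{m^2}S_iF(c_t;\xi_i),&m\mid t,\\[2pt] r_{t-1}+m^{-1}\sum_{i=1}^mS_i\big[F(c_t;\xi_i)-F(c_{t-1};\xi_i)\big],&\text{otherwise,}\end{cases}$$

$$v_{t+1}=v_t-r_t,\qquad x_{t+1}=x_t-\eta\,Pv_t/\|Pv_t\|\quad(\text{with }0/0=0).$$

**Output:** $\hat x$ drawn uniformly from $x_0,\dots,x_{m^2-1}$.

---

### 3.3 CONVERGENCE ANALYSIS FOR $p\le2$

Epoch $j$ consists of the times $jm\le t<(j+1)m$. Put

$$e_t=r_t-F(c_t),\qquad\rho_j=\mathbb E\|F(c_{jm})\|^2,\qquad\alpha=\eta\big(1+\tfrac{D+1}k\big).$$

Then $\alpha\le3\eta$ for $p=1$, and $\alpha\le\eta+2/K$ for $p=2$.

**Inner iteration analysis.** For $p=2$, the error $e_t$ can be of order $\sqrt\eta$. Nevertheless, the steps $r_t$ are of order $\eta$ on average.

**Lemma 2.** *We have $\rho_j\le C2^{-j}+\eta$. Within epoch $j$,*

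$$\sum_t\mathbb E\|r_t\|^2\le C(\rho_j+\eta),\qquad\mathbb E\|e_t\|^2\le C\alpha(\rho_j+\eta).$$

**Outer iteration analysis.** Only a small part of $e_t$ reaches the hypergradient at first order.

**Lemma 3.** *Let $p=2$ and $A(x)=P[\partial_vF(x,v^*(x))]^{-1}$. Within epoch $j$,*

$$\mathbb E\|A(x_t)e_t\|\le C\sqrt{\eta(\rho_j+\eta)}.$$

**Theorem 1.** *Let $p\in\{1,2\}$. For all $d_1,d_2$, Algorithm 1 with $m=\lceil C/\epsilon\rceil$ attains $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon/3$, and*

$$\mathcal Q_p(\epsilon)=\mathcal O\big(d_1\epsilon^{-3}+d_2\epsilon^{-1-2/p}\big).$$

The proofs are in Appendix B.

### 3.4 ESTIMATE THE HYPERGRADIENT FOR $p\ge3$

With $K$ a large constant, set

$$\delta=\eta^{1/p},\quad\ell=\lceil\log(1/\eta)\rceil,\quad J=\lceil\ell/(1-q)\rceil,\quad\tau=Kd_1\ell^2,\quad N=\ell^4(\tau\eta^{-2}+D\delta^{-2}).$$

**Definition 2** (Clipped estimator). For a random vector $G$ with $\mathbb E\|G\|^2\le s^2$, let

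$$\mathrm{Est}(G,s)=\frac1n\sum_{i=1}^nu_i\,\mathrm{clip}_b\langle u_i,G_i\rangle,\qquad n=\lceil Ns^2\rceil,\quad b=s\sqrt{n/\tau}.$$

Here the $G_i$ are fresh copies of $G$, the $u_i$ are fresh standard Gaussian vectors, and $\mathrm{clip}_b$ projects onto $[-b,b]$. For $s=0$ the estimate is zero. Write

$$\mathrm{Diff}(c,c')=\mathrm{Est}\big(F(c';\xi)-F(c;\xi),\ L_F\|c'-c\|\big).$$

**Lemma 4.** *Let $Z=\mathrm{Est}(G,s)-\mathbb EG$, and fix a unit vector $a$. With probability at least $1-Ce^{-\tau}$, we have $\|Z\|\le C\delta/\ell^2$ and $|\langle a,Z\rangle|\le C\eta/\ell^2$.*

A *record* is a point $c=(x,v)$ together with estimates $r^0,\dots,r^{p^p}$ of $F(c)$. We use three operations.

**Start$(c)$** creates a record with independent $r^i=\mathrm{Est}(F(c;\xi),s_0)$. It is used only when $\|v-v^*(x)\|$ is at most a constant $C_0$, so a constant $s_0$ is valid.

**Move to $x'$** sets $w=v$ and repeats $J$ times

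$$w\leftarrow w-r^0-\mathrm{Diff}(c,(x',w)).$$

It returns the record at $c'=(x',w)$ with estimates $r^i+\mathrm{Diff}(c,c')$, using a separate call for each $i$.

**Debias** returns $P\mathcal R_{p-1}$, where the procedures $\mathcal R_j$ are defined recursively. The procedure $\mathcal R_0$ returns $v$. The procedure $\mathcal R_{j+1}$ calls $\mathcal R_j$ a total of $p$ times, obtaining $W_1,\dots,W_p$. It then takes an unused estimate $r^i$ with $i\ge1$, forms

$$Y=r^i+\sum_{\emptyset\ne I\subseteq[p]}b_I\,\mathrm{Diff}(c,(x,\bar W_I)),\qquad b_I=\frac{(-1)^{p-|I|}|I|^p}{p!},\quad\bar W_I=\frac1{|I|}\sum_{l\in I}W_l,$$

and returns $W_1-\mathrm{Lin}(Y)$. Here $\mathrm{Lin}(Y)$ is the result of $J$ iterations, from $\zeta=0$, of

$$\zeta\leftarrow\zeta+Y-\mathrm{Est}\Big(\frac{F(x,v+\eta\zeta;\xi)-F(x,v;\xi)}\eta,\ L_F\|\zeta\|\Big).$$

**Lemma 5.** *Fix $c=(x,v)$ with $\|v-v^*(x)\|\le C_0$. Fix deterministic points $x^1,\dots,x^h$ within distance $4$ of $x$, where $1\le h\le\ell$. Apply Start$(c)$, Move to these points in turn, and apply Debias. Except with probability $5^{d_1}\ell^Ce^{-\tau}$, the following hold.*

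*(a) The $v$-component produced by the $i$-th Move is within $\delta$ of $v^*(x^i)$.*

*(b) The output is within $C\eta$ of $\nabla\Phi(x^h)$.*

*(c) Start and the first Move use $\mathcal O(\ell N)$ queries. The $i$-th Move, $i\ge2$, uses $\mathcal O(\ell N(\|x^i-x^{i-1}\|^2+\delta^2))$. Debias uses $\mathcal O(\ell N\delta^2)$.*

### 3.5 ALGORITHM DESIGN AND CONVERGENCE FOR $p\ge3$

We can no longer afford $d_2$ queries at each of $\epsilon^{-2}$ steps. Instead, we take steps of length $\delta$ using polynomial models.

Equip the polynomials $\psi$ on $\mathbb R^{d_1}$ of degree at most $p$ with $\psi(0)=0$ with the norm $|\psi|=\max_{\|s\|\le1}\|\nabla\psi(s)\|$. Let $[x]$ be a nearest point to $x$ in $(\eta/\sqrt{d_1})\mathbb Z^{d_1}$. Let $M$ be the power of two in $[1/\delta,2/\delta)$, and let $\beta=K_1\eta$ for a large constant $K_1$.

---

**Algorithm 2** Bias-corrected bilevel method

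Set $x_0=0$. **for** $t=0,1,\dots$ **do**

1. *Build record $t$.* If $M\mid t$, apply Start$([x_t],v)$ with $v$ taken from record $t-1$ (or $v=0$ if $t=0$), and Move to $[x_t]$. Otherwise Move to $[x_t]$ from record $t-2^i$, where $2^i$ is the largest power of two dividing $t$.
2. *Define the oracle.* A call $o(s)$ applies Move from record $t$ to $[x_t+\delta s]$, followed by Debias.
3. *Fit a model.* Set $\mathcal K=\{|\psi|\le K_1\}$ and repeat:
   - Let $\psi$ be the centroid of $\mathcal K$, and let $s$ minimize $\psi(s)+8\beta\|s\|^2$ over $\|s\|\le1$.
   - If $\|s\|<1$, the only test point is $s$. Otherwise the test points are the $p$ Gauss–Legendre nodes of the segment $[0,s]$.
   - If $a=\nabla\psi(s')-o(s')$ has norm above $2\beta$ at some test point $s'$, keep only those $\psi'\in\mathcal K$ with $\langle a,\nabla\psi'(s')-\nabla\psi(s')\rangle\le0$. Otherwise leave the loop.
4. If $\|s\|<1$, **return** $x_t+\delta s$. Otherwise set $x_{t+1}=x_t+\delta s$.

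---

**Theorem 2.** *Let $p\ge3$. For all $d_1,d_2$, Algorithm 2 gives*

$$\mathcal Q_p(\epsilon)=\mathcal O\Big(\big(1+d_1^p\epsilon^{1/p}\big)\big(d_1\epsilon^{-3}+d_2\epsilon^{-1-2/p}\big)\log^8(1/\epsilon)\Big).$$

The proofs are in Appendix C. The theorem bounds queries only, and Step 3 is not claimed to be computationally efficient.

## 4 DISCUSSION

### 4.1 OPTIMALITY IN $\epsilon$, $d_1$ AND $d_2$

**Theorem 3.** *For every $p\ge1$, if $d_1\ge C\log(d_2/\epsilon)$, then*

$$\mathcal Q_p(\epsilon)=\Omega\big(d_1\epsilon^{-3}+d_2\epsilon^{-1-2/p}\big).$$

*Under the same condition, $\Omega(\epsilon^{-3})$ queries are needed even if each query also returns all derivatives of the two sample functions at the query point.*

The proof is in Appendix D. The instance for the $d_2$ term has about $1/\epsilon$ stages. In each stage, the way forward is visible in $f$ only when a block of $y$ is within about $\epsilon^{1/p}$ of the lower-level solution. Finding such a $y$ costs $\Omega(d_2\epsilon^{-2/p})$ values of $g$.

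Taking $d_1\asymp\log(d_2/\epsilon)$ shows that no bound of the form $\mathrm{poly}(d_1,1/\epsilon)\,d_2^{\gamma}$ with $\gamma<1$ holds, for any $p$.

### 4.2 COMPARISON WITH FIRST-ORDER METHODS

Charge $d_1+d_2$ values for a gradient, as [VRZSBO] does. This convention models the absence of automatic differentiation. Let $p=2$ and $d_2\ge d_1\ge C\log(d_2/\epsilon)$. By Theorem 3, every first-order method has worst-case cost $\Omega(d_2\epsilon^{-3})$. Algorithm 1 is cheaper by a factor $\Omega(\min\{d_2/d_1,1/\epsilon\})$.

When $d_2\le d_1/\epsilon$, Algorithm 1 uses $\mathcal O(d_1\epsilon^{-3})$ queries. Instance A in Appendix D shows that this many are needed even with a trivial lower level.

## 5 CONCLUSION

For $d_1\gtrsim\log(d_2/\epsilon)$, the query complexity is $\Theta((d_1+d_2)\epsilon^{-3})$ when $p=1$ and $\Theta(d_1\epsilon^{-3}+d_2\epsilon^{-2})$ when $p=2$. For $p\ge3$ it is $\tilde\Theta(d_1\epsilon^{-3}+d_2\epsilon^{-1-2/p})$ if also $d_1\le\epsilon^{-1/p^2}$. We have not determined the complexity for $p\ge3$ with larger $d_1$, or the dependence on the condition number.

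## A USEFUL LEMMAS

We use four standard facts.

**(F1)** A centered Gaussian vector in $\mathbb R^D$ with covariance at most $I$ has norm at most $\sqrt D+\sqrt{2\tau}$, except with probability $e^{-\tau}$. For $0<a<1$, a $\chi^2_m$ variable lies in $[(1-a)m,(1+a)m]$, except with probability $2e^{-a^2m/8}$. A uniform unit vector $\theta\in\mathbb R^m$ satisfies $\mathbb P(\theta_1>a)\le e^{-ma^2/2}$.

**(F2)** Products of Gaussians are sub-exponential. Specifically, there is an absolute $c_0>0$ such that, for $u\sim\mathcal N(0,I)$ and $\|a\|,\|G\|\le1$,

$$\mathbb E\exp\big(c_0[\langle a,u\rangle\langle u,G\rangle-\langle a,G\rangle]\big)\le e^{\|G\|^2}.$$

**(F3)** (Pinelis and Sakhanenko, 1985.) Suppose $n$ i.i.d. vectors satisfy $\mathbb E\|X\|^j\le j!\,s^2b^{j-2}$ for all $j\ge2$. Their average is within $C(s\sqrt{\tau/n}+b\tau/n)$ of $\mathbb EX$, except with probability $2e^{-\tau}$.

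**(F4)** (Grünbaum, 1960.) A halfspace whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Lemma A.1** (Polarization). *Let $B$ be a symmetric $j$-linear map, $0\le j\le p$, and let $\bar Z_I$ be the average of $(Z_i)_{i\in I}$. Then*

$$\sum_{I\neq\emptyset}b_I\,B[\bar Z_I,\dots,\bar Z_I]=\frac1{p!}\sum_{\pi\in\mathfrak S_p}B[Z_{\pi(1)},\dots,Z_{\pi(j)}].$$

*In particular, $\sum_Ib_I=1$.*

*Proof.* We have $|I|^pB[\bar Z_I,\dots,\bar Z_I]=\sum_{i_1,\dots,i_p\in I}B[Z_{i_1},\dots,Z_{i_j}]$. The alternating sum over $I$ keeps exactly the tuples that cover $[p]$, which are the permutations. $\square$

**Proof of Lemma 1.** (a) The Lipschitz and variance bounds follow from $\|\Pi z\|\le R$ and the assumptions. The first block of $T$ is $(1-\mu/L)$-Lipschitz in $y$. The second is $(1-\mu/L)$-Lipschitz in $\omega z$. Every other dependence of a block of $T$ on a block of $v$ has Lipschitz constant at most $C\omega$, with $C$ independent of $\omega\le1$. Choose $\omega$ small.

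(b) Since $\|z^*\|\le L/\mu$, equation (1) shows that $(y^*,\omega z^*,\omega^2\nabla\Phi)$ is the fixed point. Contraction gives $\|v-v^*(x)\|\le\|F(x,v)\|/(1-q)$. Hence $v^*$ and $\nabla\Phi$ are $C$-Lipschitz. Therefore

$$\|\nabla\Phi(x)\|^2\le C(\Phi(x)-\inf\Phi),\tag{3}$$

which bounds $v^*(0)$.

(c) On $\{\|z\|<R\}$ the projection is the identity, so Assumption 3 gives the claim for $F$. For $v^*$, differentiate $F(x,v^*(x))=0$ and use $\|(\partial_vF)^{-1}\|\le1/(1-q)$.

(d) Up to a known term, $\langle u,F\rangle$ is a combination of directional derivatives of $f$ and $g$ and a mixed derivative $a^\top\nabla^2g\,b$. A two-point difference with step $\nu$ along $a$ has error at most $L\nu\|a\|^2$. A four-point mixed difference has error at most $L\nu\|a\|\|b\|(\|a\|+\|b\|)$. Choose $\nu$ accordingly. $\square$

## B CONVERGENCE ANALYSIS FOR $p\le2$

### B.1 PROOF OF LEMMA 2

Note that $\eta\le\alpha$, and that $\alpha$ is as small a constant as we wish. Fix an epoch with first time $t_0$, and write $\rho=\rho_j$.

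Let $\nu_t$ be the average formed at time $t$, with exact inner products, minus its conditional mean. By (2) and Lemma 1(a),

$$\mathbb E\|\nu_{t_0}\|^2\le\alpha\eta(C+\rho),\qquad\mathbb E\|\nu_t\|^2\le C\alpha\big(\eta^2+\mathbb E\|r_{t-1}\|^2\big)\quad(t>t_0).$$

Since $v_t-v_{t-1}=-r_{t-1}$,

$$\|r_{t-1}+F(c_t)-F(c_{t-1})\|=\|T(c_{t-1})-T(c_t)\|\le q\|r_{t-1}\|+C\eta.\tag{4}$$

Thus, for $t>t_0$ in the epoch,

$$\|r_t\|_{L^2}\le(q+C\sqrt\alpha)\|r_{t-1}\|_{L^2}+C\eta\le q'\|r_{t-1}\|_{L^2}+C\eta,\qquad q'=\tfrac{1+q}2.$$

Together with $\mathbb E\|r_{t_0}\|^2\le C(\rho+\eta)$, this gives

$$\mathbb E\|r_{t_0+i}\|^2\le Cq'^{2i}(\rho+\eta)+C\eta^2.$$

Summing over $i<m$ proves the bound on the steps.

The error $e_t$ equals $\sum_{s=t_0}^t\nu_s$ plus finite-difference errors of total norm at most $m\eta^2=\eta$. Orthogonality of martingale differences gives $\mathbb E\|e_t\|^2\le C\alpha(\rho+\eta)$.

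At $t=t_0+m$, write $F(c_t)=[r_{t-1}+F(c_t)-F(c_{t-1})]-e_{t-1}$ and apply (4). This yields

$$\rho_{j+1}\le C(q'^{2m}+\alpha)(\rho_j+\eta)\le\tfrac12(\rho_j+\eta).$$

Since $\rho_0\le C$, the lemma follows. $\square$

### B.2 PROOF OF LEMMA 3

List in order the sketches $S_i$ used in the epoch up to time $t$. Let $G_i$ be the vector that $S_i$ multiplies, including its weight $m^{-2}$ or $m^{-1}$. Each $G_i$ is determined before $S_i$ is drawn. Put

$$Z=\sum_i(S_i-I)G_i,\qquad V=\sum_i\|G_i\|^2.$$

Lemma 2 gives $\mathbb EV\le C\eta(\rho_j+\eta)$. The vector $e_t-Z$ is a sampling martingale with second moment at most $\mathbb EV$, plus an error of norm at most $\eta$.

By Lemma 1, $A$ is bounded and Lipschitz. Also $\|x_t-x_{t_0}\|\le1$. It therefore suffices to prove

$$\mathbb E\sup_{a\in\mathcal A}\langle a,Z\rangle\le C\sqrt{\mathbb EV},\qquad\mathcal A=\{A(x)^\top a':\|x-x_{t_0}\|\le1,\ \|a'\|\le1\}.\tag{5}$$

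We prove (5) conditionally on the history before the epoch, so that $\mathcal A$ is deterministic. Jensen's inequality then removes the conditioning. We may assume $\mathbb EV>0$.

*Finite sets.* Let $\mathcal B$ consist of at most $e^{nk}$ vectors of norm at most one, where $n\ge1$. Fix $s>0$, and replace $G_i$ by zero as soon as $\sum_{l\le i}\|G_l\|^2>s^2$. Call the resulting sum $Z^s$. Applying (F2) successively to each Gaussian direction gives $\mathbb E\exp(c_0k\langle a,Z^s\rangle/s)\le e^k$ for $a\in\mathcal B$. Hence

$$\mathbb P\Big(\max_{a\in\mathcal B}\langle a,Z\rangle>\frac{sy}{c_0}\Big)\le\frac{\mathbb EV}{s^2}+e^{k(n+1-y)}.$$

For $r\ge1$, take $s=r^2\sqrt{\mathbb EV}$ and $y=(n+2)r$. The threshold is then $(n+2)r^3\sqrt{\mathbb EV}/c_0$, and the probability is at most $r^{-4}+e^{-r}$. Integrating the tail gives

$$\mathbb E\max_{a\in\mathcal B}\langle a,Z\rangle_+\le Cn\sqrt{\mathbb EV}.\tag{6}$$

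*Chaining.* The set $\mathcal A$ is a Lipschitz image of a product of two unit balls of $\mathbb R^{d_1}$. It has $2^{-i}$-nets of size $(C2^i)^{2d_1}\le e^{C(i+1)k}$, since $k\ge d_1$. Write each $a\in\mathcal A$ as the telescoping sum of its approximations in these nets. The terms at level $i$ have norm at most $C2^{-i}$ and take at most $e^{C(i+1)k}$ values. By (6), the left side of (5) is at most $C\sum_i2^{-i}(i+1)\sqrt{\mathbb EV}$. $\square$

### B.3 PROOF OF THEOREM 1

Let $E_t=\|Pv_t-\nabla\Phi(x_t)\|$, and recall that $F(c_t)=r_t-e_t$. For $p=1$, Lemma 1(b) gives $E_t\le C(\|r_t\|+\|e_t\|)$.

For $p=2$, we have

$$\|Pv-\nabla\Phi(x)-A(x)F(x,v)\|\le C\|v-v^*(x)\|^2\le C\|F(x,v)\|^2.$$

The first inequality follows from Taylor's formula if $\|v-v^*(x)\|<\omega$, and from Lipschitz continuity otherwise. Hence

$$E_t\le\|A(x_t)e_t\|+C\big(\|r_t\|+\|r_t\|^2+\|e_t\|^2\big).$$

In both cases, Lemmas 2 and 3 bound the average of $\mathbb EE_t$ over epoch $j$ by $C(\rho_j+\eta)\le C(2^{-j}+\eta)$. The average over all $m$ epochs is therefore at most $C\eta$.

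Smoothness of $\Phi$ gives

$$\Phi(x_{t+1})\le\Phi(x_t)-\eta\|\nabla\Phi(x_t)\|+2\eta E_t+C\eta^2.$$

Summing yields $\mathbb E\|\nabla\Phi(\hat x)\|\le\Delta/(\eta m^2)+C\eta\le C\eta$. Markov's inequality gives success probability $2/3$. The number of queries is $\mathcal O(m^3k)=\mathcal O(d_1\eta^{-3}+d_2\eta^{-1-2/p})$. $\square$

## C CONVERGENCE ANALYSIS FOR $p\ge3$

### C.1 PROOF OF LEMMA 4

Let $\hat G=G/\|G\|$, or a fixed unit vector if $G=0$. Write $u=\gamma\hat G+u^\perp$, so that $\gamma\sim\mathcal N(0,1)$ is independent of $G$. Put $Y=\mathrm{clip}_b(\gamma\|G\|)$. Each summand of Est is $\gamma Y\hat G+Yu^\perp$.

*Parallel part.* We have $\mathbb E[\gamma^2\|G\|\hat G]=\mathbb EG$ and $|X-\mathrm{clip}_bX|\le X^2/b$. Thus $\|\mathbb E[\gamma Y\hat G]-\mathbb EG\|\le Cs^2/b$. Moreover,

$$\mathbb E|\gamma Y|^j\le b^{j-2}s^2\,\mathbb E|\gamma|^{j+2}\le C^jj!\,s^2b^{j-2}.$$

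By (F3) and the choice of $b$, the average of the parallel parts is within $Cs\sqrt{\tau/n}$ of $\mathbb EG$, except with probability $2e^{-\tau}$.

*Orthogonal part.* Since $\mathbb Ee^{Y^2/b^2}\le1+2s^2/b^2=1+2\tau/n$, we have $\sum_iY_i^2\le3\tau b^2=3ns^2$, except with probability $e^{-\tau}$. Condition on all $(G_i,\gamma_i)$, within this event. The average of the $Y_iu_i^\perp$ is then a centered Gaussian with covariance at most $(3s^2/n)I$.

By (F1), the total error is at most $Cs\sqrt{(D+\tau)/n}$ in norm and $Cs\sqrt{\tau/n}$ along $a$. Now use $n\ge Ns^2$ and add the finite-difference error $\eta^2$. $\square$

### C.2 PROOF OF LEMMA 5

Call an event *likely* if it fails with probability at most $\ell^Ce^{-\tau}$. There are $\mathcal O(\ell^2)$ calls to Est, and Lemma 4 applies to each one conditionally on its input.

**Step 1: the moves.** Each $r^i-F(c)$ is a sum of at most $\ell+1$ estimator errors. So it is likely that every iteration in every Move has the form

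$$w\leftarrow T(x',w)+\mathcal O(\delta/\ell).$$

Since $q^J\le\eta$, contraction gives (a). It also keeps every iterate within $\|v-v^*(x')\|+\delta$ of $v^*(x')$. This bounds the distances passed to Diff and gives the stated costs of the moves, because $N\delta^2\ge1$.

**Step 2: flat vectors.** Condition on the randomness used for $r^0$ and for the $w$-iterations, within the event in (a). All record points are now deterministic. Let $c=(x,v)$ denote the last one, so $\|v-v^*(x)\|\le\delta$. Its estimates $r^1,\dots,r^{p^p}$ are independent.

Call a random vector $Z$ *flat* if $\|Z\|\le C\delta$ is likely and, for each fixed unit vector $a$, the event $|\langle a,Z\rangle|\le C\eta$ is likely. The following vectors are flat:

1. A sum of $\mathcal O(\ell)$ estimator errors, each multiplied by a bounded deterministic matrix. This follows from Lemma 4 and covers $r^i-F(c)$ for $i\ge1$.
2. A sum of $\mathcal O(1)$ bounded deterministic linear images of flat vectors, plus a vector whose norm is likely $\mathcal O(\eta)$.
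3. A bounded deterministic multilinear map applied to $j\ge1$ independent flat vectors. To see this, condition on all but the first, whose norms are likely at most one, and apply item 2.

**Step 3: the linear solve.** Let $U=\partial_vT(x,v)$ and $B=(I-U)^{-1}$, so $\|U\|\le q$. Suppose $\|Y\|\le C\delta$. While $\|\zeta_i\|\le1$, the iteration in Lin reads

$$\zeta_{i+1}=U\zeta_i+Y-Z_i+\mathcal O(\eta),$$

where $Z_i$ is an estimator error. By induction, it is likely that all $\|\zeta_i\|\le C\delta$. In that case,

$$\mathrm{Lin}(Y)=BY-\sum_{i<J}U^{J-1-i}Z_i+\mathcal O(\eta).$$

Hence $\mathrm{Lin}(Y)-BY$ is flat whenever $\|Y\|\le C\delta$ is likely.

**Step 4: the recursion.** Define the deterministic points $w_0=v$ and $w_{j+1}=w_j-BF(x,w_j)$. Within distance $\delta$ of $v^*(x)$, the Jacobian $\partial_vF$ differs from $I-U$ by $\mathcal O(\delta)$. Therefore

$$\|w_{j+1}-v^*(x)\|\le C\delta\|w_j-v^*(x)\|,\qquad\|w_{p-1}-v^*(x)\|\le C\delta^p=C\eta.$$

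We show by induction that the output of $\mathcal R_j$, minus $w_j$, is flat for $j\le p-1$. This is trivial for $j=0$.

In $\mathcal R_{j+1}$, the vectors $Z_l=W_l-w_j$ are flat. They are independent because the calls use disjoint randomness and distinct estimates $r^i$. The whole recursion needs $1+p+\dots+p^{p-2}\le p^p$ such estimates.

Expand $F(x,w_j+\cdot)$ to degree $p-1$. At each $\bar Z_I$, the remainder is likely $\mathcal O(\delta^p)=\mathcal O(\eta)$. By Lemma A.1, apart from these remainders,

$$\sum_Ib_IF(x,\bar W_I)-F(x,w_j)$$

is a sum of bounded multilinear maps applied to distinct $Z_l$. It is therefore flat. Since $\sum_Ib_I=1$, the vector $Y-F(x,w_j)$ is flat too, and $\|Y\|\le C\delta$ is likely. Finally,

$$W_1-\mathrm{Lin}(Y)-w_{j+1}=Z_1-B\big(Y-F(x,w_j)\big)-\big(\mathrm{Lin}(Y)-BY\big)$$

is flat, which completes the induction.

A union bound over a $\frac12$-net of the unit sphere of $\mathbb R^{d_1}$, of size at most $5^{d_1}$, gives (b). Debias makes $\mathcal O(\ell)$ calls to Est, and it is likely that all of them have $s\le C\delta$. This completes (c). $\square$

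### C.3 PROOF OF THEOREM 2

**Outer iteration analysis.** Suppose first that every oracle answer has the accuracy in Lemma 5(b). Rounding adds an error of $\mathcal O(\eta)$.

Let $\varphi(s)=(\Phi(x_t+\delta s)-\Phi(x_t))/\delta$, and let $\psi^*$ be its Taylor polynomial of degree $p$ at zero. For large $K_1$, Lemma 1(c) gives, on the unit ball,

$$\|\nabla\psi^*-\nabla\varphi\|\le\beta/2,\qquad\|o-\nabla\varphi\|\le\beta/2.$$

We will see that $\Phi(x_t)$ decreases, so (3) gives $|\psi^*|\le C$. For large $K_1$, the initial body $\mathcal K$ thus contains $\{\psi':|\psi'-\psi^*|\le\beta\}$. No cut removes a point of this ball, because

$$\langle a,\nabla\psi'(s')-o(s')\rangle\le2\beta\|a\|<\|a\|^2=\langle a,\nabla\psi(s')-o(s')\rangle.$$

The space of models has dimension $\mathcal O(d_1^p)$. By (F4), Step 3 ends after $\mathcal O(d_1^p\ell)$ cuts. There are then two cases.

- If $\|s\|<1$, then $\|\nabla\psi(s)\|\le16\beta$. The passed test gives $\|\nabla\Phi(x_t+\delta s)\|\le19\beta\le\epsilon$.
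- If $\|s\|=1$, then $\psi(s)\le-8\beta$. At the nodes, $\|\nabla\psi^*-\nabla\psi\|\le3\beta$. Gauss–Legendre quadrature is exact here and has positive weights summing to one, so $\psi^*(s)\le-5\beta$. Hence $\Phi(x_{t+1})\le\Phi(x_t)-4\beta\delta$.

There are therefore $\mathcal O(1/(\eta\delta))$ outer steps, forming $\mathcal O(1/\eta)$ epochs of length $M$.

**Adaptivity.** Assign independent randomness in advance to each of the $\mathcal O(d_1^p\ell/(\eta\delta))$ possible record constructions and oracle calls. Condition on the history before an epoch. If the previous record satisfies Lemma 5(a), or if $t=0$, the input to Start is valid for a suitable constant $C_0$.

Every record and every answer in the epoch comes from this Start and at most $\log_2M+2\le\ell$ Moves. Its index determines which randomness is used. The targets of the Moves are grid points within distance $4$ of the starting point. There are at most $(C/\eta)^{d_1}$ such points, and hence at most $e^{Cd_1\ell^2}$ possible sequences of targets.

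Apply Lemma 5 to every index and every such deterministic sequence. Since $\tau=Kd_1\ell^2$, for large $K$ all these applications succeed, in all epochs, with probability at least $2/3$. They include the sequences that the algorithm actually chooses.

**Cost.** In one epoch, at most $M/2^i$ records are built by a Move of length at most $2^i\delta+\eta$. Their total cost is

$$\mathcal O\Big(\ell N\sum_{2^i<M}\frac M{2^i}\,4^i\delta^2\Big)=\mathcal O(\ell N).$$

The first record costs $\mathcal O(\ell N)$ as well, and each oracle call costs $\mathcal O(\ell N\delta^2)$. The total is

$$\mathcal O\big(\ell^2N\eta^{-1}(1+d_1^p\delta)\big),\qquad N=\mathcal O\big(\ell^6(d_1\eta^{-2}+d_2\eta^{-2/p})\big).$$

Halt the algorithm if it exceeds this budget. $\square$

## D PROOF OF THEOREM 3

Auxiliary notation is local to this appendix. Let $\kappa$ be a small constant, and set

$$\eta=100\epsilon/\kappa,\qquad n=\lfloor1/\eta\rfloor,\qquad\delta=\eta^{1/p}.$$

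Write $x=(t,w^0,\dots,w^7)$, with $t\in\mathbb R$ and blocks of dimension $m=\lfloor(d_1-1)/8\rfloor$. Leftover coordinates are ignored. Put $w_j=w^{j\bmod8}$.

Let $\rho(w)=w/\sqrt{1+\|w\|^2}$, in any dimension. Let $\chi_{a,b}$ be a fixed smooth nondecreasing step that equals $0$ exactly on $(-\infty,a]$ and $1$ exactly on $[b,\infty)$.

### D.1 A CHAIN IN LOW DIMENSION

Define

$$\beta=\chi_{-1,0}-\chi_{0,1},\qquad\gamma=\chi_{-2,-1}-\chi_{1,2},\qquad G_1=\chi_{1/8,\,3/16},\qquad G_2=\chi_{3/16,\,1/4}.$$

Take all steps to be affine rescalings of one function, so that $\sum_{j\in\mathbb Z}\beta(t-j)=1$. For $a\in[-2,2]^n$, set $a_j=1$ for $j\le0$ and $a_j=0$ for $j>n$. Put

$$\lambda_j=\gamma(t-j)\big[G_1(a_{j-1})+G_1(a_{j+1})\big],$$

$$\Psi(t,a)=Kt\Big(1-2\sum_{j\in\mathbb Z}\beta(t-j)G_2(a_j)\Big)-\sum_{j=1}^n\lambda_j(2+a_j).$$

At most four $\lambda_j$ are nonzero. Choose the constant $K$ so that the $t$-derivative of the last sum is at most $K-1$ in absolute value.

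The function $\Psi$ depends on $a_j$ only when $|t-j|<3$. Its derivatives of orders $1,\dots,p+1$ are $\mathcal O(n)$. Its first term equals $K|t|$ outside $[0,n+1]$, so $\Psi\ge-Cn$. Also $\Psi(0,a)\le0$.

**Lemma D.1.** *Suppose $a_n\le1/8$. Then either $|\partial_t\Psi|\ge1$, or some $j\in[n]$ satisfies $|t-j|\le1$, $a_j<1/4$ and $\partial_{a_j}\Psi\le-1$.*

*Proof.* Let $t\in[i,i+1]$. If $G_2(a_i)$ and $G_2(a_{i+1})$ are both $0$ or both $1$, the first term equals $\pm Kt$ on this interval. Then $|\partial_t\Psi|\ge1$.

Otherwise the two indices can be named $j,j'$ so that $G_2(a_j)<1$ and $G_2(a_{j'})>0$. Then $j\ge1$ and $j'\le n-1$, so $j\in[n]$. Also $a_j<1/4$ and $\lambda_j\ge G_1(a_{j'})=1$. Since $t\ge0$, every term of $\Psi$ is nonincreasing in $a_j$. Hence $\partial_{a_j}\Psi\le-\lambda_j\le-1$. $\square$

Both instances below will have

$$\Phi(x)=\kappa\eta\Big[\Psi\big(t,(h_j(w_j))_{j}\big)+\tfrac12\sum_{r=0}^7\|w^r\|^2\Big],\tag{7}$$

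where $h_j$ depends on a hidden *key* $\theta_j\in\mathbb R^m$. A point *touches* key $j$ if $\langle\theta_j,w_j\rangle>\|w_j\|/8$. We will check two properties.

- **(P1)** If key $j$ is not touched, then $a_j\le1/8$.
- **(P2)** If $h_j(w)<1/4$ and $\lambda\ge1$, then $\|w-\lambda\nabla h_j(w)\|\ge1/50$.

When $|t-j|\le1$, no other index sharing the block of $j$ affects $\Psi$. So Lemma D.1, (P1) and (P2) give

$$\|\nabla\Phi(x)\|\ge\kappa\eta/50=2\epsilon\quad\text{unless $x$ touches key $n$.}\tag{8}$$

The initial gap is at most $C\kappa\eta n\le\Delta$ for small $\kappa$.

A *noise vector of size $s$* in $\mathbb R^m$ is drawn from $\mathcal N(0,s^2I/m)$ and replaced by zero if its norm exceeds $2s$. It has mean zero.

### D.2 INSTANCE A: THE $d_1$ TERM

Let $0.9\le\|\theta_j\|\le1.1$ and $a_j=h_j(w_j)=\langle\theta_j,\rho(w_j)\rangle$. A sample consists of independent noise vectors $\xi^1,\dots,\xi^n$ of size $1/\eta$. With $\Phi$ given by (7), set

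$$f(x,y;\xi)=\Phi(x)-\kappa\eta\sum_j\lambda_j\langle\xi^j,\rho(w_j)\rangle,\qquad g(x,y;\xi)=\tfrac\mu2\|y\|^2.$$

The sample derivatives of $f$ of orders $2,\dots,p+1$ are $\mathcal O(\kappa)$, and so is the gradient of the noise term. Assumptions 1–3 therefore hold for small $\kappa$. Property (P1) is immediate.

For (P2), drop the index $j$ and let $S=\sqrt{1+\|w\|^2}$. Then $\nabla h=\theta/S-hw/S^2$ and $\|\nabla h\|\ge\|\theta\|/S^3$.

- If $\|w\|\le1/2$, then $\|\nabla h\|>0.6$, so $\|w-\lambda\nabla h\|>0.1$.
- If $\|w\|>1/2$ and $h\le0$, then $\langle\nabla h,w\rangle=\langle\theta,w\rangle/S^3\le0$, so $\|w-\lambda\nabla h\|\ge\|w\|$.
- If $\|w\|>1/2$ and $0<h<1/4$, the cosine of the angle between $w$ and $\theta$ is below $2/3$. We have $w-\lambda\nabla h=(1+\lambda h/S^2)w-\lambda\theta/S$, whose component orthogonal to $\theta$ has norm at least $1/3$.

### D.3 INSTANCE B: THE $d_2$ TERM

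This instance is needed only when $d_2\ge d_1$. Split $y$ into eight blocks of dimension $m'=\lfloor d_2/8\rfloor$ and some leftover coordinates, and put $y_j=y^{j\bmod8}$. The keys are now unit vectors. Stage $j$ also has a *password* $\pi_j\in\mathbb R^{m'}$, with $0.9\le\|\pi_j\|\le1.1$.

**Lower level.** Let $\tilde\gamma=\chi_{-4,-3}-\chi_{3,4}$ and $\varrho(y)=(1-\chi_{1,4}(\|y\|^2))\,y$. With independent noise vectors $\xi^j\in\mathbb R^{m'}$ of size $\kappa/\delta$, set

$$g(x,y;\xi)=\frac{\mu+L}2\Big[\tfrac12\|y\|^2-\delta\sum_{j=1}^n\tilde\gamma(t-j)\langle\pi_j+\xi^j,\varrho(y_j)\rangle\Big].$$

The second term has derivatives $\mathcal O(\delta+\kappa)$ up to order $p+2$, so $g$ meets the assumptions. At most one index per block is active at any $t$. Thus $y^*_j(x)=\delta\pi_j$ whenever $|t-j|\le3$, and $\|y^*(0)\|\le C\delta\le R_0$.

**Upper level.** For stage $j$, write $w=w_j$ and $\chi=\chi_{1/4,1/2}$, and define

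$$S=\sqrt{\delta^2+\|w\|^2},\qquad u=\frac{\langle\theta_j,w\rangle+\delta}S,\qquad b=1-\chi_{1/8,1/4}\big(\|y_j/\delta-\pi_j\|^2\big),$$

$$\Gamma=b+(1-b)\chi_{64,65}(\|w\|^2/\delta^2),\qquad k=S\big[-1+(1+u)\chi(u)\Gamma\big],\qquad a_j=\rho(k).$$

The upper level is noiseless:

$$f(x,y)=\kappa\eta\Big[\Psi(t,a)+\tfrac12\sum_r\|w^r\|^2\Big].$$

At $y=y^*(x)$, every index affecting $\Psi$ has $b=\Gamma=1$. So (7) holds with $h_j=\rho(S\psi(u))$, where $\psi(u)=-1+(1+u)\chi(u)$.

**Smoothness.** The function $S(1+u)\chi(u)$ is homogeneous of degree one in $(w,\delta)$, and its $i$-th derivative is $\mathcal O(S^{1-i})$. The same holds for $S$. The factor $\Gamma$ differs from one only where $S\le9\delta$, and its $i$-th derivative is $\mathcal O(\delta^{-i})$. Hence the $i$-th derivative of $a_j$ is $\mathcal O(\max\{1,S^{1-i}\})$ for $i\ge1$.

Since $k\le\sqrt2S$, the gates $G_1(a_j)$ and $G_2(a_j)$ vanish unless $S\ge1/12$. They therefore have $\mathcal O(1)$ derivatives and do not depend on $y$. It follows that

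$$\|\nabla_yf\|\le C\kappa\eta,\qquad\|\nabla^if\|\le C\kappa\eta(n+\delta^{-p})\le C\kappa\quad(2\le i\le p+1).$$

So Assumptions 1–3 hold for small $\kappa$.

**Hiding.** A query *touches* password $j$ if $\langle\pi_j,y_j\rangle>\|y_j\|/8$. If $b>0$, then $\|y_j/\delta-\pi_j\|<1/2$. This gives $\langle\pi_j,y_j\rangle\ge0.36\,\delta$ and $\|y_j\|\le1.6\,\delta$, so the password is touched.

Suppose key $j$ is not touched. If $\|w\|>8\delta$, then $u\le1/4$ and $k=-S$. If $\|w\|\le8\delta$, then $k\le2\delta$, and $k=-S$ when $b=0$. This proves (P1) for every $y$. It also shows the following.

- **(P3)** The value of $f$ can be computed without $\pi_j$ if password $j$ is not touched. It can be computed without $\theta_j$ if key $j$ is not touched and, in addition, either $\lambda_j=0$ or password $j$ is not touched.

**Property (P2).** With $k=S\psi(u)$,

$$\nabla h=\rho'(k)\big[\psi'\theta-(u\psi'-\psi)w/S\big],\qquad\psi'\ge\chi,\qquad u\psi'-\psi\ge1-\chi.$$

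If $u\ge1/2$, then $k\ge S/2$ and $\nabla h=\rho'(k)\theta$. The condition $h<1/4$ gives $k<1/\sqrt{15}$. Hence $\|w\|<0.52$ and $\rho'(k)>0.9$, and (P2) follows.

If $u<1/2$, then $\langle\theta,w\rangle<(\|w\|-\delta)/2$. Hence $\|w\|>\delta/3$ and $\|w\|/S\ge1/4$, and the angle between $w$ and $\theta$ exceeds $60^\circ$. Write $w-\lambda\nabla h=Bw/\|w\|-A\theta$, where

$$A\ge\rho'(k)\chi,\qquad B\ge\|w\|+\rho'(k)(1-\chi)/4.$$

Its norm is at least

$$\sqrt{A^2+B^2-AB}\ \ge\ \frac{A+B}2\ \ge\ \frac{\|w\|}2+\frac{\rho'(k)}8.$$

This exceeds $1/50$, since $\|w\|\le1$ implies $|k|\le\sqrt2$ and $\rho'(k)\ge3^{-3/2}$.

### D.4 THE COST OF ONE STAGE

**Lemma D.2.** *Let $\theta\sim\mathcal N(0,I_m/m)$ and $\zeta_1,\zeta_2,\ldots\sim\mathcal N(0,s^2I_m/m)$ be independent. A procedure makes at most $ms^2/256$ adaptive measurements $\langle u,\theta+\zeta_i\rangle$, possibly repeating indices. It then names a unit vector $w$. Then $\mathbb P(\langle\theta,w\rangle>1/8)\le Ce^{-m/C}$.*

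*Proof.* Fix the procedure's own randomness, and put $a=1/256$. Replace each direction $u$ by its normalized component orthogonal to the earlier directions used with the same index, skipping it if that component is zero. This loses no information. Each answer is now $\langle u,\theta\rangle$ plus fresh $\mathcal N(0,s^2/m)$ noise.

The posterior of $\theta$ is therefore Gaussian, with some mean $\bar\theta$ and precision $\Lambda=mI+(m/s^2)\sum uu^\top$. Since $\operatorname{tr}\Lambda\le(1+a)m^2$, we have $\det\Lambda\le((1+a)m)^m$.

Both $m\|\theta\|^2$ and $(\theta-\bar\theta)^\top\Lambda(\theta-\bar\theta)$ have law $\chi_m^2$. Except with probability $Ce^{-m/C}$, the first is at most $(1+a)m$ and the second is at least $(1-a)m$. Under the second condition, the posterior density is at most

$$\big((1+a)m/2\pi\big)^{m/2}e^{-(1-a)m/2}.$$

Under the first condition, $\langle\theta,w\rangle>1/8$ implies $\|\theta-w/8\|^2\le1-3a$. This ball has volume at most $(2\pi e(1-3a)/m)^{m/2}$. The product of the density and volume bounds is at most $e^{-am/2}$. $\square$

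### D.5 ADDING THE STAGES

Consider an algorithm with $Q\le(d_1+d_2)\epsilon^{-3}$ queries. By relabeling, we may assume it uses only the first $Q$ samples. Treat its output as query $Q+1$.

Draw all hidden vectors independently. The keys of Instance A have law $\mathcal N(0,I/m)$. The keys of Instance B are uniform on the sphere, and its passwords have law $\mathcal N(0,I/m')$. Discard the event that some Gaussian key or password has norm outside $[0.9,1.1]$, or that some noise vector in the first $Q$ samples is truncated. By (F1), its probability is at most $Cn(Q+1)e^{-m/C}$.

**Instance A.** Fix $j$, and give a simulator everything except $\theta_j$ and the noise vectors of stage $j$. It answers queries as if the gates of $a_j$ were zero. When $\lambda_j\ne0$, it makes the one measurement $\langle\rho(w_j),\theta_j+\xi^j\rangle$. It stops before exceeding $N_A=\lfloor m\eta^{-2}/256\rfloor$ measurements.

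By (P1), the simulated queries agree with the real ones up to and including the first touch of key $j$, unless the simulator stops earlier. Apply Lemma D.2 to each of the at most $Q+1$ simulated directions $w_j/\|w_j\|$. Except with probability $C(Q+1)e^{-m/C}$, the first touch of key $j$ is preceded by more than $N_A$ queries with $\lambda_j\ne0$.

For $j\ge2$, a query with $\lambda_j\ne0$ touches key $j-1$ or key $j+1$. Outside the exceptional events, the touched keys therefore always form an initial segment of $[n]$. Touching key $n$ requires touching all keys. Each query has at most four nonzero $\lambda_j$, so

$$Q\ge nN_A/4=\Omega(d_1\epsilon^{-3}).$$

Now suppose queries also return derivatives. The gates and the $\lambda_j$ vanish to all orders wherever they vanish. So the simulator needs $\theta_j+\xi^j$ only when $\lambda_j\ne0$, and it can obtain this vector with $m$ measurements. The same argument gives $Q=\Omega(nN_A/m)=\Omega(\epsilon^{-3})$.

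**Instance B.** Say that a query *unlocks* stage $j$ if it has $\lambda_j\ne0$ and touches password $j$. By (P3), the run can be simulated without $\theta_j$ until a query touches key $j$ or unlocks stage $j$. By (F1), except with probability $(Q+1)e^{-m/128}$, the first touch of key $j$ is strictly preceded by an unlocking query. As before, touching key $n$ then requires touching all keys, and hence all passwords.

Again by (P3), until password $j$ is touched, the run can be simulated with one measurement $\langle\varrho(y_j),\pi_j+\xi^j\rangle$ for each query with $|t-j|<4$. Let $N_B=\lfloor m'\kappa^2\delta^{-2}/256\rfloor$. By Lemma D.2, except with probability $C(Q+1)e^{-m'/C}$, the first touch of password $j$ is preceded by more than $N_B$ such queries. Each query counts for at most eight stages, so

$$Q\ge nN_B/8=\Omega\big(d_2\epsilon^{-1-2/p}\big).$$

**Conclusion.** In either instance, the exceptional events have total probability at most $Cn(Q+1)e^{-m/C}$. This is below $1/10$ when $d_1\ge C\log(d_2/\epsilon)$. By (8), an algorithm whose budget is below the corresponding bound succeeds with probability at most $1/9$ on some admissible instance.

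If $d_2\le d_1$, Instance A alone gives the theorem. Otherwise take the larger of the two bounds. $\square$
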